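# Alternating projections with memory and ill-posed semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variant of alternating projections that keeps the supporting half-space produced by each projection. Consider an $n$-dimensional affine subspace and any closed convex set that meets it. With no regularity assumption, the method brings the residual below $\varepsilon$ times the initial distance to the intersection within $C_n\big(\log\frac1\varepsilon\,\log\log\frac1\varepsilon\big)^{n(n+1)/2}$ iterations. Polyhedral examples show that the best possible exponent is $\frac{n^2}{2}+\mathcal O(n)$. By Sturm's error bounds, the iterates therefore converge faster than any power of $1/k$ on every feasible semidefinite system, whatever its singularity degree. They converge linearly if the degree is at most one and the solution is unique.

**Key words:** Alternating projections, supporting half-spaces, level method, singularity degree, error bounds, self-contracted curves

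**AMS Subject Classification:** 90C22, 90C25, 65K05

## 1 Introduction

Let $\mathcal V$ be an affine subspace of symmetric matrices that meets the positive semidefinite cone $\mathcal S^m_+$. Drusvyatskiy, Li and Wolkowicz [8] combined Sturm's error bounds [14] with the analysis of [4] to show that alternating projections solve the problem

$$X\in\mathcal V\cap\mathcal S^m_+$$

at the rate $\mathcal O\big(k^{-1/(2^{d+1}-2)}\big)$, where $d$ is the singularity degree. An instance attaining this rate with $d=2$ appears in [12].

Theorem 4.1 of [8] points to information that the method discards. Each projection yields a half-space containing all solutions, and the distance to the intersection of two such half-spaces can be much longer than the step taken. In [8] this distance is a device for testing Sturm's bounds. Here we ask what happens when the method keeps all the half-spaces and projects onto their intersection.

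The resulting algorithm is not new. With one half-space it is the extrapolated method of [1]. With more, it belongs to the family studied by García-Palomares [9] and Pang [13]. It is also the level method of Lemaréchal, Nemirovskii and Nesterov [10] with the level fixed at the optimal value, which is called the Polyak minorant method in [7]. Superlinear convergence is known under regularity assumptions [9, 13]. Without them, the standard bound is $\mathcal O(\varepsilon^{-2})$ iterations, and the length estimates of [5, 11] improve this to $\mathcal O(\varepsilon^{-1})$ in fixed dimension. Experiments with level methods, on the other hand, suggest about $n\log\frac1\varepsilon$ iterations in dimension $n$; see [2, 10].

We show that the worst case is of neither kind. For fixed $n\ge3$ and $\varepsilon\to0$, the worst-case number of iterations lies between constant multiples of

$$\Big(\log\frac1\varepsilon\Big)^{\frac{n^2-5n+12}{2}}\qquad\text{and}\qquad\Big(\log\frac1\varepsilon\,\log\log\frac1\varepsilon\Big)^{\frac{n^2+n}{2}}.$$

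For a feasible semidefinite system with $\dim\mathcal V=n$, the error after $k$ iterations is consequently

$$\mathcal O\Big(\exp\big(-c_n2^{-d}\,k^{2/(n^2+n)}/\log k\big)\Big).$$

Thus the singularity degree no longer affects the power of $k$. When $d\le1$, which is the typical case according to [8], we prove linear convergence provided the solution is unique.

Other algorithms achieve polylogarithmic counts by design. Examples are the ellipsoid method, the recursive cutting planes of [3], and, under quartic growth, the interlaced step sizes of [6]. Our subject is the unmodified projection method, which has no parameters. The results are asymptotic: the constants grow rapidly with $n$, and iteration $k$ solves a quadratic program with $k+1$ inequalities. The lower bound uses polyhedra that depend on $\varepsilon$, and we do not claim it for the cone $\mathcal S^m_+$.

Besides [5, 11], the upper bound borrows three classical devices: the volume potential of cutting-plane theory, a Whitney-type decomposition, and an Erdős–Szekeres pigeonhole argument. The lower bound starts from a chain of parabolas, as in the worst-case example of [14].

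Section 2 proves the upper bound for general convex sets, and Section 3 applies it to semidefinite systems. Section 4 proves the lower bound, and shows that the upper bound fails if the level is updated at every iteration.

## 2 Convergence of alternating projections with memory

Let $\mathbf E$ be a Euclidean space with norm $|\cdot|$. We write $\operatorname{dist}(x,Q)$ and $\operatorname{proj}(x,Q)$ for the distance and the projection to a closed convex set $Q$. The closed ball is $\mathbb B(x,\rho)$, and $\operatorname{dir}(y):=y/|y|$.

Fix an affine subspace $A\subset\mathbf E$ of dimension $n\geq1$ and a closed convex set $B$ that meets it. Starting from $x_0\in A$, the method of *alternating projections with memory* iterates

$$\begin{aligned}b_k&=\operatorname{proj}(x_k,B),\\ H_k&=\{x:\langle x_k-b_k,\,x-b_k\rangle\le0\},\\ x_{k+1}&=\operatorname{proj}(x_k,\;A\cap H_0\cap\dots\cap H_k).\end{aligned}\tag{2.1}$$

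Our analysis uses only the two properties in the next definition.

**Definition 2.1 (Runs).** A *run of length $N$* in $\mathbf R^n$ consists of a closed convex set $Q$, points $x_0,\dots,x_N\in Q$, and affine functions $\ell_0,\dots,\ell_{N-1}$, called *cuts*, whose *values* $v_k:=\ell_k(x_k)$ are positive. Writing $P_k:=\{x\in Q:\ell_i(x)\le0\text{ for all }i<k\}$, we require for all $i,k<N$ that

- **(R1)** $x_{k+1}=\operatorname{proj}(x_k,P_{k+1})$;
- **(R2)** $\ell_i(x_k)\le v_k$.

For an integer $L\ge2$, the run has *precision $L$* if

$$\max_k|\nabla\ell_k|\cdot\operatorname{diam}\{x_0,\dots,x_N\}\le2^L\min_kv_k.$$

Until it reaches $B$, the method (2.1) generates a run in $A$, with cuts $\ell_k(x)=\langle\operatorname{dir}(x_k-b_k),x-b_k\rangle$. Indeed, $\ell_k\le\operatorname{dist}(\cdot,B)$, with equality at $x_k$.

**Theorem 2.2 (Length of a run).** *There is a constant $C_n$, depending only on $n$, such that every run of precision $L$ in $\mathbf R^n$ has length at most $C_n(L\log L)^{n(n+1)/2}$.*

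The proof splits the run repeatedly into $\mathcal O(L\log L)$ pieces and then bounds the depth of the recursion. We begin with some preparations.

After scaling, we may assume $|\nabla\ell_k|\le1$, $\operatorname{diam}\{x_k\}\le1$ and $v_k\ge\varepsilon:=2^{-L}$. For $t>k$ we have $x_t\in P_{k+1}$, and hence

$$\varepsilon\le v_k\le|x_k-x_t|\le1\qquad\text{and}\qquad|x_{k+1}-x_t|\le|x_k-x_t|.$$

A sequence with the last property is called *self-contracted*. We use the following known estimate.

**Theorem 2.3 (Length of self-contracted sequences [5, 11]).** *There is a constant $\kappa\geq 1$, depending only on $n$, such that every self-contracted sequence $z_0,\dots,z_p$ in $\mathbf R^n$ satisfies $\sum_i|z_{i+1}-z_i|\le\kappa|z_p-z_0|$.*

The bound is usually stated with the diameter, which here is at most $2|z_p-z_0|$. In terms of the arc length $\tau_k:=\sum_{i<k}|x_{i+1}-x_i|$, it gives

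$$|x_t-x_k|\le|\tau_t-\tau_k|\le\kappa|x_t-x_k|.\tag{2.2}$$

Replacing $Q$ by $\operatorname{conv}\{x_0,\dots,x_N\}$ preserves (R1). We may therefore describe $Q$ by finitely many affine inequalities $\ell_i\le0$, to which we give negative indices. Put $e_k:=\operatorname{dir}(x_{k+1}-x_k)$. By (R1) and Carathéodory's theorem, there are multipliers $\nu_{ki}\ge0$ with

$$\sum_{i\le k}\nu_{ki}\,\ell_i(x)=\langle e_k,\,x_{k+1}-x\rangle\qquad\text{for all }x.\tag{2.3}$$

For each $k$, at most $n$ of them are nonzero, and $\nu_{ki}>0$ implies $\ell_i(x_{k+1})=0$. We set $\nu_{ki}=0$ for $i>k$.

A *window* is a nonempty set of consecutive indices in $\{0,\dots,N-1\}$.

**Definition 2.4 (Buried windows).** A window $W'\subset W$ is *$\eta$-buried* in the window $W$ if there are an index $j\in W$ with $j<\min W'$, an index $t>\max W'+1$, and a unit vector $u$, such that for all $k\in W'$

$$|\operatorname{dir}(x_{k+1}-x_j)-u|\le\eta,\qquad|\operatorname{dir}(x_t-x_{k+1})-u|\le\eta,\tag{2.4}$$

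$$\sum_{i\in W'}\nu_{ki}\max\{\ell_i(x_j),0\}\le\eta\,|x_{k+1}-x_j|.\tag{2.5}$$

In words, the window lies almost on a segment from a past iterate to a future one, and its own cuts contribute almost nothing to pushing it away from the past iterate.

**Lemma 2.5 (Splitting).** *Let $\eta\in(0,1)$. Every window $W$ can be partitioned into $\mathcal O(L\log L)$ windows, each of which is a singleton or is $\eta$-buried in $W$. The implied constant depends only on $n$ and $\eta$.*

*Proof.* Put $M:=1+3n2^{n+1}$ and $\delta:=\eta/(2nM)$. Call a triple $j<k<t$ in $W$ *straight* if

$$|\operatorname{dir}(x_k-x_j)-\operatorname{dir}(x_t-x_k)|\le\delta.$$

Partition the unit sphere into $\Gamma$ cells of diameter at most $\delta$. Every set of more than $2^\Gamma$ indices contains a straight triple. To see this, label each member $k$ by the collection of cells containing the directions $\operatorname{dir}(x_k-x_j)$, where $j$ ranges over the earlier members. Two members $k<t$ have the same label, so the cell of $\operatorname{dir}(x_t-x_k)$ belongs to the label of $k$.

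For $k\in W$, let $r_k$ be the maximum of $\varepsilon/2$ and of the numbers

$$\delta\min\Big\{|x_k-x_j|,\;|x_t-x_k|,\;\frac{v_k}{v_j}|x_k-x_j|\Big\}\tag{2.6}$$

over all straight triples $j<k<t$.

*Step 1: a dyadic partition.* Fix an integer $h$, depending only on $n$, with $2^h>\kappa$. Call a half-open dyadic subinterval $I$ of $[0,2^h)$ *large* if it contains some $\tau_k$, $k\in W$, with $r_k<|I|$. The large intervals form a finite tree rooted at $[0,2^h)$. We claim that there are $\mathcal O(L\log L)$ of them.

Go through $W$ in order of nondecreasing $r_k$. Let $s_k$ be the distance from $x_k$ to the points already selected, with $s_k=\infty$ for the first index. Select $k$ if $s_k\ge4r_k/\delta$.

Put $K:=1+4\kappa/\delta$. By (2.2), every large interval of length $\rho$ lies within distance $K\rho$ of a selected $\tau_k$ with $r_k<\rho$. In the order of selection, each of these neighborhoods adds at most $\min\{2K\rho,\kappa s_k\}$ to the measure of their union. The number of large intervals of length $\rho$ is thus at most

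$$\sum_{k\text{ selected},\ r_k<\rho}\min\{2K,\ \kappa s_k/\rho\}.$$

Sum over dyadic $\rho\le 2^h$. The first selected index contributes $\mathcal O(L)$. Any other contributes $\mathcal O(\beta_k)$, where $\beta_k\in\{1,\dots,L\}$ is the largest integer $\beta$ with $s_k\ge2^{\beta+1}r_k/\delta$.

Two distinct indices with $\beta_k,\beta_{k'}\ge\beta$ satisfy

$$|x_k-x_{k'}|\ge2^{\beta+1}\max\{r_k,r_{k'}\}/\delta.$$

Divide the indices with $\beta_k\ge\beta$ into at most $L/\beta+1$ classes, in each of which the values $v_k$ agree within a factor $2^\beta$. A straight triple $j<k<t$ in one class would give $r_k\ge2r_k$ by (2.6). So each class has at most $2^\Gamma$ members, and

$$\sum_k\beta_k\le2^\Gamma\sum_{\beta=1}^L\Big(\frac L\beta+1\Big)=\mathcal O(L\log L).$$

This proves the claim.

A *leaf* is a child of a large interval that is not itself large and contains some $\tau_k$, $k\in W$. The leaves partition $W$ into $\mathcal O(L\log L)$ windows.

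*Step 2: refining the leaves.* Take a leaf of length $\rho$ with window $\{a,\dots,b\}$. The points $x_a,\dots,x_b$ are within $\rho$ of one another. Set $\{b\}$ aside as a singleton, and scan $a,\dots,b-1$, starting at $a'=a$. Call $k$ a *break* if it is the first index from $a'$ on with

$$\nu_{ki}v_i>M\rho\qquad\text{for some }i\in\{a',\dots,k\}.\tag{2.7}$$

Set $\{k\}$ aside as a singleton, and restart at $a'=k+1$.

We show that each window $W'$ left between the singletons is $\eta$-buried in $W$. Its leaf contains at least two indices, so $\rho>\varepsilon$. Let $k^*$ minimize $v_k$ over $\{a,\dots,b\}$. Since $r_{k^*}\ge\rho>\varepsilon/2$, some straight triple $j<k^*<t$ makes (2.6) at least $\rho$. In particular $j<a$ and $t>b$.

With $u:=\operatorname{dir}(x_{k^*}-x_j)$, both quantities in (2.4) are at most $3\delta\le\eta$. Since $W'$ contains no break, (R2) bounds the left side of (2.5) by

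$$nM\rho\,\frac{v_j}{v_{k^*}}\le nM\delta\,|x_{k^*}-x_j|\le\eta\,|x_{k+1}-x_j|.$$

*Step 3: counting the breaks.* Define

$$G(k,\rho):=\big(P_k\cap\mathbb B(x_k,\rho)\big)+\mathbb B(0,\varepsilon/M),\qquad\Psi(k,\rho):=\log_2\operatorname{vol}G(k,\rho).$$

For $\rho\le2^h$, the values of $\Psi$ lie in an interval of length $\mathcal O(L)$. The sets $P_k$ are convex and nested, so dilation about $x_k\in P_k$ gives

$$\Psi(k',\rho')\le\Psi(k,\rho)+n\log_2\max\Big\{1,\frac{|x_k-x_{k'}|+\rho'}{\rho}\Big\}\qquad(k\le k').\tag{2.8}$$

Consider a break $k$, with $a'$ and $i$ as in (2.7). On $P_{k+1}\cap\mathbb B(x_{k+1},\rho)$, the terms of (2.3) are nonpositive and their sum is at least $-\rho$. Hence

$$-2v_i/M\le\ell_i\le v_i/M\qquad\text{on }G(k+1,\rho),$$

whereas $\ell_i(x_i)=v_i$. Take the largest section of $G(k+1,\rho)$ by a level set of $\ell_i$. The cone over it with apex $x_i$ has volume at least

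$$\frac{M-1}{3n}\operatorname{vol}G(k+1,\rho)=2^{n+1}\operatorname{vol}G(k+1,\rho).$$

This cone lies in the convex set $G(a',2\rho)$. By (2.8), we conclude that $\Psi(k+1,\rho)\le\Psi(a',\rho)-1$.

Now pass from the last starting index $a'$ of a leaf $I$ to the first index of the next leaf $I'$. By (2.8), $\Psi$ increases by at most $n\big(1+\log_2(|J|/|I|)\big)$, where $J$ is the smallest dyadic interval containing $I$ and $I'$. Visiting the leaves from left to right climbs each edge of the tree at most once. So these increases total $\mathcal O(L\log L)$, and there are $\mathcal O(L\log L)$ breaks. □

**Lemma 2.6 (Depth).** *Let $p:=n(n+1)/2$. There is $\eta\in(0,1)$, depending only on $n$, such that no run contains windows $W_0\supset W_1\supset\dots\supset W_p$ with each $W_s$ $\eta$-buried in $W_{s-1}$.*

*Proof.* Suppose that such runs and windows exist for a sequence $\eta\to0$. Let $j_s,t_s,u_s$ be the data of Definition 2.4 for $W_s$.

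The steps $j_s,\dots,\min W_s$ belong to $W_{s-1}$. By (2.2) and (2.4), one of them, say $k_s$, satisfies $\langle e_{k_s},u_s\rangle\ge1/\kappa-\eta$. Choose also any $k_{p+1}\in W_p$, and put $u_{p+1}:=e_{k_{p+1}}$. Passing to a subsequence, we may assume

$$u_s\to\bar u_s,\qquad e_{k_s}\to\bar e_s,\qquad\langle\bar e_s,\bar u_s\rangle>0\qquad(1\le s\le p+1).$$

We claim that for every $q\le p+1$,

$$\#\{s\le q:\langle\bar e_q,\bar u_s\rangle\ne0\}+\operatorname{rank}\{\bar u_s:s\le q,\ \langle\bar e_q,\bar u_s\rangle=0\}\le n.\tag{2.9}$$

Write $k:=k_q$ and $x:=x_{k+1}$, and note that $k\in W_s$ for all $s<q$. For such $s$, the vector $z_s:=\operatorname{dir}(x_{t_s}-x)$ tends to $\bar u_s$, and $\langle e_k,z_s\rangle\ge0$ by (R1). Let $s_1<\dots<s_h$ be the indices $s<q$ with $\langle\bar e_q,\bar u_s\rangle>0$. The first term of (2.9) is then $h+1$.

Split the indices $i\le k$ into consecutive groups $G_1,\dots,G_{h+1}$, where $G_{\alpha+1}$ begins at $\min W_{s_\alpha}$. Define a linear map $\Phi:\mathbf R^n\to\mathbf R^{h+1}$ by

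$$\Phi_\beta(y):=\sum_{i\in G_\beta}\nu_{ki}\,\ell_i(x+y).$$

We test it on the vectors $y_\alpha:=\operatorname{dir}(x_{j_{s_\alpha}}-x)$ for $\alpha\le h$, and $y_{h+1}:=\operatorname{dir}(x_k-x)$.

- If $\beta<\alpha$, the cuts in $G_\beta$ precede the iterate that defines $y_\alpha$. So $\Phi_\beta(y_\alpha)\le0$.
- If $\beta>\alpha$, then $G_\beta\subset W_{s_\alpha}$. By (2.5), the positive parts of these entries $\Phi_\beta(y_\alpha)$ sum to at most $\eta$.
- By (2.3), $\sum_\beta\Phi_\beta(y_\alpha)=-\langle e_k,y_\alpha\rangle$, and this has a positive limit.

Thus there is $c>0$ such that, for all small $\eta$ and all $\alpha$,

$$\Phi_\alpha(y_\alpha)-\sum_{\beta\ne\alpha}|\Phi_\beta(y_\alpha)|\ge c.$$

This diagonal dominance implies

$$\Big\|\Phi\Big(\sum_\alpha a_\alpha y_\alpha\Big)\Big\|_1\ge c\,\|a\|_1\qquad\text{for all }a\in\mathbf R^{h+1}.\tag{2.10}$$

On the other hand, all entries of $\Phi(z_s)$ are nonpositive. Hence $\|\Phi(z_s)\|_1=\langle e_k,z_s\rangle\to0$ whenever $\langle\bar e_q,\bar u_s\rangle=0$.

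Let $Z$ index a maximal linearly independent family among the vectors in the second term of (2.9). If $h+1+|Z|>n$, then for each $\eta$ there is a relation

$$\sum_\alpha a_\alpha y_\alpha+\sum_{s\in Z}b_sz_s=0,\qquad\|a\|_1+\|b\|_1=1.$$

Applying $\Phi$ and using (2.10) gives $a\to0$. In the limit we obtain a nontrivial relation among the $\bar u_s$, $s\in Z$. This contradiction proves (2.9).

Finally, let $S\subset\{1,\dots,p+1\}$, and let $r$ be the rank of $\{\bar u_s:s\in S\}$. We show by induction on $r$ that $|S|\le\sum_{i=0}^{r-1}(n-i)$. This is clear for $r=0$. Otherwise put $q:=\max S$ and $S':=\{s\in S:\langle\bar e_q,\bar u_s\rangle=0\}$. The corresponding rank $r'$ is less than $r$, because $\langle\bar e_q,\bar u_q\rangle>0$. By (2.9), $|S\setminus S'|\le n-r'$, which completes the induction. Taking $S=\{1,\dots,p+1\}$ gives $p+1\le p$, a contradiction. □

*Proof of Theorem 2.2.* Take $\eta$ from Lemma 2.6. Apply Lemma 2.5 to $\{0,\dots,N-1\}$, then to every resulting piece that is not a singleton, and so on. By Lemma 2.6, only singletons remain after $n(n+1)/2$ rounds. □

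**Corollary 2.7 (Complexity without regularity).** *For $0<\varepsilon<1/16$ put $N(\varepsilon):=C'_n\big(\log\frac1\varepsilon\log\log\frac1\varepsilon\big)^{n(n+1)/2}$, where $C'_n$ is a suitable constant depending only on $n$.*

1. *The method (2.1) satisfies $\operatorname{dist}(x_k,B)\le\varepsilon\operatorname{dist}(x_0,A\cap B)$ for some $k\le N(\varepsilon)$.*
2. *Let $f$ be convex and $G$-Lipschitz on $\mathbf R^n$. Suppose that its minimum $f^*$ over a closed convex set $Q$ is attained within distance $R$ of $x_0\in Q$. Then the iteration*
$$x_{k+1}=\operatorname{proj}\big(x_k,\{x\in Q:f(x_i)+\langle g_i,x-x_i\rangle\le f^*\text{ for }i\le k\}\big),\qquad g_i\in\partial f(x_i),$$
*satisfies $f(x_k)-f^*\le\varepsilon GR$ for some $k\le N(\varepsilon)$.*

*Proof.* In both cases the distance to each solution is nonincreasing. As long as the asserted inequality fails, the iterates therefore form a run of precision $\lceil\log_2(2/\varepsilon)\rceil$. □

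Taking $f=\max_i\operatorname{dist}(\cdot,B_i)$ in the second part covers any finite family of closed convex sets with a common point.

## 3 Singularity degree and convergence for SDP

We now take $\mathbf E=\mathcal S^m$ with the Frobenius norm, $B=\mathcal S^m_+$, and an affine subspace $A=\mathcal V$ of dimension $n$. We assume that $\mathcal F:=\mathcal V\cap\mathcal S^m_+$ is nonempty, and write $r(X):=\operatorname{dist}(X,\mathcal S^m_+)$.

The *singularity degree* $d$ counts the facial reduction steps in a shortest reduction to a strictly feasible problem; see [8, 14]. Thus $d=0$ means that $\mathcal V$ contains a positive definite matrix. If $d=1$, some $Z\succeq0$ is orthogonal to all of $\mathcal V$, and $\ker Z$ is the range of each feasible matrix of maximal rank.

**Theorem 3.1 (Sturm's error bound [14]).** *For every bounded set $U\subset\mathcal V$ there is $c>0$ with $\operatorname{dist}(X,\mathcal F)\le c\,r(X)^{2^{-d}}$ for all $X\in U$.*

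Together with Section 2, this gives a rate for every feasible system.

**Theorem 3.2 (Convergence rate for SDP).** *The iterates $X_k$ of (2.1) converge to some $\bar X\in\mathcal F$, and*

$$\|X_k-\bar X\|=\mathcal O\Big(\exp\big(-c_n2^{-d}\,k^{2/(n^2+n)}/\log k\big)\Big).$$

*Here $c_n>0$ depends only on $n$, while the implied constant depends on $\mathcal V$ and $X_0$.*

*Proof.* Each step is a projection onto a convex set containing $\mathcal F$, and has length at least $r(X_k)$. Hence

$$\|X_{k+1}-Y\|^2\le\|X_k-Y\|^2-r(X_k)^2\qquad\text{for all }Y\in\mathcal F.\tag{3.1}$$

So the iterates are bounded and have a cluster point $\bar X\in\mathcal F$, to which they converge by (3.1). The same inequality and Theorem 3.1 give

$$\|X_k-\bar X\|\le2\min_{j\le k}\operatorname{dist}(X_j,\mathcal F)\le2c\min_{j\le k}r(X_j)^{2^{-d}}.\tag{3.2}$$

Apply Corollary 2.7 with $\log\frac1\varepsilon=c_nk^{2/(n^2+n)}/\log k$, where $c_n$ is small enough that $N(\varepsilon)\le k$ for large $k$. □

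For singularity degree one, where [8] gives the rate $\mathcal O(1/\sqrt k)$ for the method without memory, more is true.

**Theorem 3.3 (Linear convergence for degree at most one).** *Suppose that $d=0$, or that $d=1$ and $\bar X$ has maximal rank in $\mathcal F$. The rank condition holds in particular if $\mathcal F$ is a singleton. Then $\|X_k-\bar X\|=\mathcal O(q^k)$ for some $q<1$.*

*Proof.* For $d=0$, combine (3.1), (3.2) and Theorem 3.1.

Let $d=1$. In a suitable orthonormal basis, $\bar X=\operatorname{Diag}(\Lambda,0)$ and $Z=\operatorname{Diag}(0,Z_2)$, with $\Lambda\succeq4\rho I$ for some $\rho>0$ and $Z_2\succ0$. Discard the finitely many iterates with $\|X_k-\bar X\|>\rho$ or $r(X_k)>1$. For $v\in(0,1]$ define the norm

$$\|H\|_v:=\max\big\{\|H_{11}\|/\rho,\ \|H_{12}\|/\sqrt v,\ \|H_{22}\|/v\big\}.$$

All constants below are independent of $v$.

Suppose that $X=X_k$ satisfies $v/2<r(X)\le v$. Then $X+vI\succeq0$ and $\langle Z_2,X_{22}\rangle=0$. It follows that $\|X_{22}\|=\mathcal O(v)$, and then that $\|X_{12}\|=\mathcal O(\sqrt v)$. Thus $\|X_k-\bar X\|_v\le C_1$.

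If $\|H\|_v\le1$, the matrix $Y=X_k+H$ has $Y_{11}\succeq2\rho I$. Replacing $Y_{22}$ by $Y_{12}^TY_{11}^{-1}Y_{12}$ makes it positive semidefinite, so $r(Y)\le C_2v$. Since $\ell_k\le r$ and $\ell_k(X_k)>0$, we deduce

$$|\langle\nabla\ell_k,H\rangle|\le C_2v\|H\|_v\qquad\text{for all }H.$$

For $t>k$ we have $\ell_k(X_t)\le0$, and therefore $\|X_t-X_k\|_v\ge1/(2C_2)$.

By comparing volumes in $\mathcal V$, at most $(1+4C_1C_2)^n$ iterates have residual in $(v/2,v]$. Hence only $\mathcal O(\log\frac1\varepsilon)$ iterates have residual above $\varepsilon$, and (3.2) completes the proof. □

## 4 Tightness of the bound

The exponent in Corollary 2.7 has the correct leading term.

**Theorem 4.1 (Lower bound).** *Let $a_n:=n$ for $n\le3$, and $a_n:=(n^2-5n+12)/2$ for $n\ge3$. There is $c'_n>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are a hyperplane $A\subset\mathbf R^{n+1}$, a polyhedron $B$ that meets it, and $x_0\in A$, such that (2.1) satisfies*

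$$\operatorname{dist}(x_k,B)>\varepsilon\operatorname{dist}(x_0,A\cap B)\qquad\text{for all }k\le c'_n\Big(\log\frac1\varepsilon\Big)^{a_n}.$$

We construct one run for each integer $L\ge2$. A positive quantity is *moderate* if it lies between $2^{-CL}$ and $2^{CL}$, with $C$ depending only on the dimension. A family of runs is *tame* if:

- its lengths, and the norms of its points and gradients, have moderate upper bounds;
- its values $v_k$ are moderate;
- there is a unit *escape direction* $w$ such that every $-\langle\nabla\ell_k,w\rangle$ is moderate.

The step lengths of a tame family are then moderate too.

### 4.1 Monotone runs

**Lemma 4.2 (One logarithm per coordinate).** *For each $j\ge1$ there is a tame family of runs $y_0=0,y_1,y_2,\dots$ in $\mathbf R^j$, with $Q=\mathbf R^j_+$ and length at least $L^j$, such that $y_k$ is the least element of $P_k$ in the coordinatewise order. The escape direction has moderate positive coordinates.*

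*Proof.* The least-element property implies (R1), since $y_k\le y_{k+1}\le y$ for all $y\in P_{k+1}$. For $j=1$, take $y_k=k$ and $\ell_k(y)=2^{-k}(k+1-y)$, $0\le k<L$.

Given a run in $\mathbf R^j$, add a coordinate $\zeta\ge0$, and call $|y|^2-\zeta$ the *depth* of $(y,\zeta)$. Put

$$\mu:=\min_k|y_{k+1}-y_k|^2,\qquad\gamma_i:=(1-i/L)\mu,\qquad T_k(y):=|y|^2-|y-y_k|^2.$$

Each $T_k$ is affine and nondecreasing, and $T_0=0$. After the old cut that leads to $y_k$, insert the cuts

$$\ell_{k,i}(y,\zeta):=\Lambda2^{-i}\big(T_k(y)-\gamma_i-\zeta\big),\qquad i=1,\dots,L.$$

The old cut moves the least element to $(y_k,T_{k-1}(y_k))$, whose depth is at least $\gamma_0$. The new cuts lower the depth successively to $\gamma_1,\dots,\gamma_L=0$.

We check (R2). At a point $(y_h,\zeta)$ of depth $\gamma$ we have $\ell_{k,i}\le\Lambda2^{-i}(\gamma-\gamma_i)$, with equality if $k=h$. Old cuts are made at depth zero, where all new cuts are therefore nonpositive. At the point where $\ell_{h,i'}$ is made, we have $\gamma\le\gamma_i$ for $i<i'$, and

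$$\gamma-\gamma_i\le(1+i-i')(\gamma-\gamma_{i'})\le2^{i-i'}(\gamma-\gamma_{i'})\qquad\text{for }i\ge i'.$$

So $\ell_{h,i'}$ is largest among the new cuts there. For a large moderate $\Lambda$ it also exceeds the old cuts.

Finally, if $w$ is the old escape direction, normalize $(w,\,1+2\max_k\langle y_k,w\rangle)$ to obtain the new one. □

The constraint $y\ge0$ can be removed. Start at $(-1,\dots,-1)$ and introduce its $j$ inequalities as preliminary cuts, giving each a moderate weight so large that its value dominates all later cuts. This yields tame runs with $Q=\mathbf R^j$.

### 4.2 Reusing coordinates

To go beyond the exponent $n$, we compress a monotone run until it is almost invisible, and let it drive a planar polygon. At each vertex of the polygon, four auxiliary steps move the iterate off all the cuts of the compressed run. Every direction except the tangent to the polygon is then free for another run.

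**Lemma 4.3 (Substitution).** *Let $n\ge4$. Suppose that there is a tame family with $Q=\mathbf R^{n-1}$ and length at least $L^a$. Then there is one with $Q=\mathbf R^n$ and length at least $L^{a+n-3}$.*

*Proof.* Call the given run *inner*. Let $y_0,\dots,y_K$ be the *outer* run of Lemma 4.2 in $\mathbf R^{n-3}$, with cuts $\ell_k$ and escape direction $\hat w$. We write points of $\mathbf R^n$ as $(Y,z)\in\mathbf R^{n-3}\times\mathbf R^3$, and regard both factors as subspaces.

Choose moderate parameters

$$1\gg\theta\gg\eta\gg\sigma\gg\delta_1\gg\alpha\gg\delta_2\gg\delta_3\gg\delta_4\gg\delta_5.$$

Each is a power of $2^{-L}$, whose exponent is large enough in terms of the two families and of the preceding exponents. In this proof, $\mathcal O(\cdot)$ may hide moderate factors that depend only on the two runs.

*The polygon.* In $\mathbf R^3$ put $t(\varphi)=(\cos\varphi,\sin\varphi,0)$, $w(\varphi)=(-\sin\varphi,\cos\varphi,0)$ and $b=(0,0,1)$. Define

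$$t_k:=t\big((k+1)\theta\big),\qquad w_k:=w\big((k+1)\theta\big),\qquad u_k:=w\big((k+\tfrac12)\theta\big),$$

$$\tilde u_k:=u_k/\cos\tfrac\theta2=w_{k-1}-\tan\tfrac\theta2\;t_{k-1}.$$

Let $S(y)$ be the sum of the coordinates of $y$. Put $\Delta_k:=S(y_{k+1})-S(y_k)$ and $\mu:=\min_k\Delta_k$, which is moderate. Define $Z_0:=0$ and $Z_{k+1}:=Z_k+(k+1)\Delta_kt_k$. Since $\langle w(\varphi),t(\psi)\rangle=\sin(\psi-\varphi)$, we have

$$\begin{aligned}\langle u_k,Z_i-Z_k\rangle&\ge\mu\sin\tfrac\theta2&&(i\ne k),\\ \langle w_{k-1},Z_i-Z_k\rangle&\ge\mu\sin\theta&&(i\ne k-1,k).\end{aligned}\tag{4.1}$$

*The steps.* The run will pass through points $O_k=(\sigma y_k,z_k)$, where $z_0=0$ and the other $z_k$ are defined below. It uses the *coupling cuts*

$$\pi_k(Y,z):=(k+1)\,S(Y/\sigma-y_k)-\langle t_k,z-z_k\rangle.$$

Start at $((-1,\dots,-1),-t_0)$. The preliminary cuts $Y_i\ge0$, followed by $\pi_0$, lead to $O_0$.

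Stage $0$ consists of step 7 below. Each stage $k=1,\dots,K$ consists of steps 1–7, except that the last stage omits step 7. The cut *with normal $g$* means $x\mapsto\langle g,x^+-x\rangle$, where $x^+$ is the point reached by the step.

1. Move by $\delta_1(w_{k-1}+b)$, using the cut with normal $\tilde u_k+b$.
2. Move by $\delta_1w_{k-1}$, using the cut with normal $\tilde u_k$.
3. Move by $\delta_2g_k$, where $g_k:=w_{k-1}-4b+\alpha t_{k-1}$, using the cut with normal $g_k$.
4. Move by $\delta_4h_k$, where $h_k:=\operatorname{dir}(u_k+\eta\hat w)$, using the cut with normal $h_k$.
5. From the current point, perform a copy of the inner run scaled by $\delta_5$, keeping the norms of its gradients. Place it isometrically in the hyperplane orthogonal to $t((k+\frac12)\theta)$, with escape direction $h_k$. Extend its cuts to be constant along the normal of that hyperplane.
6. If the current point is $(Y,z)$, put $z_k:=z+\delta_3t_k$. Move to $O_k$, using the cut $\pi_k$.
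7. Move to $A_{k+1}:=(\sigma y_{k+1},\,z_k+(k+1)\Delta_kt_k)$, using the cut $\ell_k(Y/\sigma)$.

The *points of stage $k$* are those from $A_k$ through $O_k$; stage $0$ has the single point $O_0$. They satisfy

$$Y=\sigma y_k+\mathcal O(\delta_4),\qquad z=Z_k+\mathcal O(\delta_1).\tag{4.2}$$

*The outer cuts hold at all later points.* In stage $k$ we have $Y=\sigma y_k$, except between steps 4 and 6. There $Y-\sigma y_k$ equals $\delta_4\eta\hat w/\sqrt{1+\eta^2}+\mathcal O(\delta_5)$. Since $\hat w$ is an escape direction with positive coordinates, the earlier outer cuts and the inequalities $Y\ge0$ hold throughout.

*The cuts of steps 1–6 hold at all later points of their own stage.* We have

$$\langle\tilde u_k+b,w_{k-1}\rangle=1,\qquad\langle\tilde u_k,g_k\rangle=1-\alpha\tan\tfrac\theta2.$$

So cuts 1 and 2 each acquire, in the following step, a slack that dominates the remaining moves. For cut 3, use $\langle g_k,h_k\rangle\ge\frac12$ and $\langle g_k,t_k\rangle\ge\sin\theta$.

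Each inner step is a nonnegative combination of negative gradients of inner cuts. It therefore has nonnegative inner product with $h_k$, so cut 4 holds during step 5.

Finally, $O_k$ differs from the point reached in step 4 by $\delta_3t_k+\mathcal O(\delta_4)$. The cuts of steps 4 and 5 decrease along $u_k$ at a moderate rate, because $\eta$ is small, and they are constant along $t((k+\frac12)\theta)$. Since $\langle u_k,t_k\rangle=\sin\frac\theta2$, they hold at $O_k$.

*The cuts of steps 1–6 hold at all points of every other stage.* For steps 1, 2, 4 and 5, the component of the gradient in the plane of the polygon is a negative multiple of $u_k$. The claim then follows from (4.1) and (4.2).

The same two relations settle cut 3 at the stages $i\ne k-1,k$. A point $x$ of stage $k-1$ has the form $O_{k-1}-\xi+\mathcal O(\delta_2)$, where $\xi$ is $0$, $\delta_1w_{k-2}$ or $\delta_1(2w_{k-2}+b)$. Let $x^+$ be the point reached in step 3. Since $\langle g_k,2w_{k-1}+b\rangle=-2$, we get

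$$\langle g_k,x-x^+\rangle=2\delta_1-\langle g_k,\xi\rangle+\mathcal O(\alpha)\ge\delta_1-\mathcal O(\alpha)>0.$$

It remains to treat $\pi_k$, including $\pi_0$. By (4.2), its value at a point of stage $i$ is

$$(k+1)\big(S(y_i)-S(y_k)\big)-\langle t_k,Z_i-Z_k\rangle+\mathcal O(\delta_1)=-\sum_h|h-k|\,\Delta_h+\mathcal O(\theta),$$

where the sum is over $\min\{i,k\}\le h<\max\{i,k\}$. This is negative for $i\ne k,k+1$. In stage $k+1$, the function $\pi_k$ vanishes until step 3 lowers it to $-\alpha\delta_2$. The remaining moves change it only by $\mathcal O(\delta_3/\sigma)$.

*Verification of (R1).* Every point satisfies all earlier cuts. So it suffices to show that each step is the projection onto some convex set containing the current polyhedron. This is clear for steps 3, 4 and 5.

In step 7, the outer cuts force $Y\ge\sigma y_{k+1}$, and $\pi_k$ then forces $\langle t_k,z-z_k\rangle\ge(k+1)\Delta_k$. The projection of $O_k$ onto this product set is $A_{k+1}$.

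In particular, $\langle t_{k-1},x-A_k\rangle\ge0$ holds on the polyhedron during stage $k$. Steps 1 and 2 are orthogonal to $t_{k-1}$. Adding $\tan\frac\theta2$ times this inequality to their cuts gives half-spaces whose inward normals are the steps themselves.

In step 6, let $x=(Y,z)$ be the current point, and let $x'=(Y',z')$ lie in the new polyhedron. Then $Y'\ge\sigma y_k$ and $\pi_k(x')\le0$, so

$$\langle O_k-x,\,x'-O_k\rangle\ge\big(\delta_3/\sigma-|Y-\sigma y_k|\big)\,S(Y'-\sigma y_k)\ge0.$$

*Verification of (R2).* Every cut has a moderate positive value at the point where it is made. Multiply the cuts of step $j$, in all stages, by a moderate weight $\Lambda_j$. Choose $\Lambda_7,\dots,\Lambda_1$ in this order, so that each value of a cut of step $j$ exceeds every cut of a higher-numbered step at every point of the run. Give the preliminary cuts still larger weights in the same way.

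Consider a point where a cut of step $j$ is made. Cuts of higher-numbered steps are smaller there, by the choice of weights. Earlier cuts are nonpositive, and so are the cuts of steps 1–6 of other stages. The only remaining comparisons are within one inner copy, or between outer cuts at a point $O_k$. These hold by (R2) for the two given runs.

*Tameness.* Every cut decreases at a moderate rate along $(\delta_1\hat w,\,w(0))$:

- for the outer cuts and the inequalities $Y\ge0$, by the choice of $\hat w$;
- for $\pi_k$, since $\langle t_k,w(0)\rangle\ge\sin\theta\gg\delta_1/\sigma$;
- for steps 1–5, since $\langle u_k,w(0)\rangle$ and $\langle g_k,w(0)\rangle$ are at least $\frac12$.

The run contains $K\ge L^{n-3}$ inner copies, which gives the stated length. □

*Proof of Theorem 4.1.* We have $a_n=a_{n-1}+n-3$ for $n\ge4$. Lemmas 4.2 and 4.3 therefore give a tame family with $Q=\mathbf R^n$ and length $N\ge L^{a_n}$.

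Multiply $\ell_k$ by $2-k/N$. Afterwards $\ell_i(x_k)\le(1-\frac1{2N})v_k$ for $i\ne k$. Then multiply all cuts by one moderate constant, so that the gradients $g_k:=\nabla\ell_k$ satisfy $|g_k|^2\le\frac1{4N}$. Put

$$A:=\mathbf R^n\times\{0\},\qquad B:=\{(x,s):s\ge\ell_i(x)\text{ for all }i\}.$$

The projection of $(x_k,0)$ onto the half-space $\{s\ge\ell_k(x)\}$ is $(x_k-s_kg_k,\,s_k)$, where $s_k=v_k/(1+|g_k|^2)$. For $i\ne k$ we have

$$\ell_i(x_k-s_kg_k)\le\Big(1-\frac1{4N}\Big)v_k\le s_k.$$

So this point lies in $B$, and is the projection onto $B$. Consequently (2.1) reproduces the run, and its first $N$ residuals are moderate.

Moving along the escape direction shows that $A\cap B$ is nonempty and at moderate distance from the starting point. Hence the first $N$ residuals exceed $2^{-CL}\operatorname{dist}((x_0,0),A\cap B)$, for some $C$ depending only on $n$. Take $L=\lfloor C^{-1}\log_2\frac1\varepsilon\rfloor$. □

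In particular, no polynomial in $n$ and $\log\frac1\varepsilon$ bounds the iteration count of (2.1). The function $f=\max\{0,\max_i\ell_i\}$ gives the same lower bound for the method of Corollary 2.7(2). For $n\ge3$ our two exponents differ by $3n-6$, and we have not determined the exact one.

### 4.3 Moving levels

The original level method [10] does not use $f^*$. It projects onto the set where all linearizations so far are at most $(1-\lambda)f_k^-+\lambda f_k^+$. Here $\lambda\in(0,1)$ is fixed, $f_k^+$ is the best value found, and $f_k^-$ is the minimum over $Q$ of the maximum of the linearizations. The polylogarithmic bound does not extend to this rule.

**Proposition 4.4 (Moving levels can be slow).** *Fix $\lambda\in(0,1)$ and $Q=[0,1]\times[0,2]$. For every integer $N\ge1/(1-\lambda)$ there is a convex $\mathcal O(N^2)$-Lipschitz function $f$ with $\min_Qf=0$, such that the level method started at the origin has $f(x_k)\ge\frac12$ for all $k\le N$. So it can need $\Omega(\varepsilon^{-1/2})$ iterations to reach accuracy $\varepsilon$ on a $1$-Lipschitz function of two variables.*

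*Proof.* Put $f_k:=1-\frac k{2N}$ and $h:=\frac\lambda{2N}$. Define $x_k=(y_k,z_k)$ by $x_0=0$, $z_1=0$, and, for $k\ge1$,

$$y_k:=1-\lambda f_{k-1},\qquad z_{k+1}:=z_k+h^2\big(k+(1-\lambda)f_k\big).$$

Let $f:=\max_{0\le k\le N}\ell_k$, where $\ell_0(y,z):=1-y$ and

$$\ell_k(y,z):=f_k+k(y-y_k)/h-(z-z_k)/h^2\qquad(k\ge1).$$

Since $z_k\le\frac14$ for $k\le N$, every $\ell_k$ is nonpositive at $(1,2)$. As $\ell_0\ge0$ on $Q$, the minimum of $f$ is zero, and so is the minimum of any partial maximum that includes $\ell_0$.

For $j,k\ge1$ we have $\ell_k(x_0)<\ell_k(x_1)$ and

$$\ell_k(x_{j+1})-\ell_k(x_j)=k-j-(1-\lambda)f_j.$$

Thus $\ell_k(x_j)$ increases to $f_k$ at $j=k$, equals $\lambda f_k$ at $j=k+1$, and is negative afterwards. Also $\ell_0(x_k)=\lambda f_{k-1}<f_k$ for $k\ge1$. Hence $\ell_k$ is the unique active piece at $x_k$, and the level at iteration $k$ is $\lambda f_k$.

For $k<N$, the point $x_{k+1}$ belongs to the corresponding level set. The constraints given by $\ell_0$, $\ell_k$ and $Q$ make it the least element of that set. Since $x_k\le x_{k+1}$, it is the projection of $x_k$. By induction the method generates $x_0,\dots,x_N$, and $f(x_k)=f_k\ge\frac12$. □
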